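# A Rank Condition for Differential Privacy to Benefit Every Agent in Generic Linear-Quadratic Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that coordinate through an untrusted cloud can protect their data by adding noise, which is normally expected to hurt them. Chiu and Hale recently identified linear-quadratic (LQ) dynamic games in which one agent's cost of privacy is negative, assuming contractive dynamics, weak actuation and an indefinite state cost. We show that all agents can gain at once, even with strictly convex costs. We consider stabilizable systems with convex effort costs, in which no agent has redundant inputs. Suppose that some agent's block column of the dynamics matrix has larger rank than the joint input matrix. Then, for generic state costs and at every regular stabilizing feedback Nash equilibrium, some Gaussian mechanism strictly lowers every agent's cost while privatizing all agents up to an explicit, game-dependent level. The rank condition is sharp. Under it, near a generic common objective, the attainable noise level is of the same order as a generic misalignment of the state costs. We also show that a system admits a strictly convex game in which isotropic output noise of every strength benefits all agents exactly when its dynamics matrix is nonzero and Schur stable. Finally, we give a sharp bound on the fraction of cost that privacy can save in convex games.

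## I. Introduction

Networked agents often coordinate by reporting their states and goals to a central computer. Differential privacy lets them do so without trusting it, by perturbing each report [2]. When the agents share one LQ objective, the perturbation degrades performance [3]. When their objectives differ, noise also changes how they act against one another, and its net effect is less clear.

Chiu and Hale [1] formulated this question for linear-quadratic Gaussian (LQG) games. Their main theorem [1, Thm. 2] gives sufficient conditions for one agent $i$ to have a negative cost of privacy. It assumes $\|A\|<1$, small input matrices, no output noise, and a state weight $Q^i$ that is not positive semidefinite. It also measures tracking error against the perturbed reference. This leaves open whether privacy can help agents with convex costs, help all agents together, or improve their costs relative to their true references.

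Information is known to have negative value in some games [4], [5]. Bertschinger et al. [6] prove that its marginal value can generically be negative when infinitesimal changes to the game's parameters are unconstrained, and they study when this holds for all players. In quadratic Gaussian signaling, a single sender's cost is linear in a posterior covariance, and the sender hides directions selected by a spectral test [7]–[9]. We use the same linearity, which is also familiar from LQG sensor design [10]. Our use of independent cost gradients follows the idea behind the generic inefficiency of Nash equilibria [11]. Here, however, the only available change is additive noise that is independent across agents, and it must help all of them in a dynamic equilibrium. Whether this is generically possible turns out to depend on the system.

Under Assumption 1 below, we make four contributions.

1. We compute the cost of privacy exactly, correcting the reference term in [1, Thm. 1]. We recover the effect in [1, Thm. 2] for all Schur stable dynamics with sufficiently weak actuation (Thm. 1, Cor. 1).
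2. Our main theorem gives a sharp rank condition under which, for generic state costs, all agents gain from a suitable mechanism with a sufficiently small noise floor. It requires no norm bounds, open-loop stability or indefiniteness (Thm. 2).
3. Under that condition, we find the order of the largest such floor for generic small perturbations of a generic common objective (Thm. 3).
4. We characterize the systems on which some strictly convex game lets all agents gain at every level of isotropic output noise. We also bound the relative gain in convex games sharply (Thms. 4 and 5).

### A. Notation

We write $[N]=\{1,\dots,N\}$, $\mathbb S^n$ for the symmetric $n\times n$ matrices, and $\|\cdot\|$ for the Euclidean and spectral norms. The matrix $\operatorname{vec}(M^i)$ stacks $M^1,\dots,M^N$ vertically. A matrix is *Schur* if its spectral radius is less than one. A property is *generic* if it holds outside the zero set of a nonzero polynomial, and hence on an open dense set of full measure. Positive constants $c,C$ may change between lines, but never depend on the privacy noise or on the small parameters $\eta,\tau$ used below.

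## II. Preliminaries

### A. Dynamic LQG Games

Agent $i\in[N]$ has state $x_t^i$ and control $u_t^i$. The joint state $x_t\in\mathbb R^n$ follows

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad B=[B^1\ \cdots\ B^N],\tag{1}$$

with Gaussian $x_0$ and $w_t\sim\mathcal N(0,\Sigma_w)$. We assume $\mu:=\lambda_{\min}(\Sigma_w)>0$. Let $A_{[k]}$ be the block column of $A$ that multiplies $x_t^k$.

The agents have a static reference $\bar x$, which is privatized once, as in [1, App. B] and [3]. They send the cloud

$$y_t=x_t+v_t,\qquad \tilde x=\bar x+\bar w,\tag{2}$$

where $v_t\sim\mathcal N(0,\Sigma_v)$ and $\bar w\sim\mathcal N(0,\Sigma_{\bar w})$. All primitive random vectors are independent. The model of [1] has output matrices in (2), but its non-private baseline has zero estimation error. This requires those matrices to be injective, and that case reduces to (2) by passing to weighted least-squares estimates.

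A *game* on this system is specified by $\mathbf Q=(Q^i)\in(\mathbb S^n)^N$ and $\mathbf R=(R^i)$, where $R^i=\operatorname{diag}(R^{i1},\dots,R^{iN})$. For $\chi\in\{0,1\}$, Agent $i$'s cost is

$$\tilde J^i=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[(x_t-\bar x-\chi\bar w)^\top Q^i(x_t-\bar x-\chi\bar w)+u_t^\top R^iu_t\big].\tag{3}$$

The cloud knows $\mathcal I_t=(y_{0:t},u_{0:t-1},\tilde x)$ and computes an equilibrium for $\chi=1$. The outcome can then be evaluated against the perturbed reference ($\chi=1$, as in [1]) or the true one ($\chi=0$). All our theorems hold for both evaluations.

**Assumption 1.** We have $N\ge2$, the pair $(A,B)$ is stabilizable, and each $B^i$ is nonzero with full column rank. Moreover, $R^{ii}\succ0$ and $R^{ij}\succeq0$ for all $i,j$.

This assumption is in force throughout. A game is *convex* if every $Q^i\succeq0$, and *strictly convex* if every $Q^i,R^i\succ0$. A *team* is a strictly convex game in which all agents have the same weights.

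### B. Background on Differential Privacy

A *mechanism* is a pair $(\Sigma_v,\Sigma_{\bar w})$ of covariances that are block diagonal across agents, with $\Sigma_v\succ0$ or $\Sigma_v=0$. It has *level* $\sigma>0$ if both covariances are at least $\sigma^2I$.

Call two trajectories, or two references, adjacent if their $\ell_2$ distance is at most $b$. Let $\epsilon>0$ and $\delta\in(0,\frac12)$, and let $K_\delta$ be the upper $\delta$-quantile of $\mathcal N(0,1)$. By [2, Thm. 3], adding white Gaussian noise of covariance $\sigma^2I$ is $(\epsilon,\delta)$-differentially private if

$$\sigma\ge\frac{b}{2\epsilon}\Big(K_\delta+\sqrt{K_\delta^2+2\epsilon}\Big).$$

Further independent noise is post-processing. Hence a mechanism of level $\sigma$ gives this guarantee to each agent's output map and reference map in (2).

## III. Differentially Private Nash Equilibrium Controls

### A. Steady-State Equilibrium Strategies

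Let $D=\operatorname{diag}(R^{11},\dots,R^{NN})$. For $\mathbf Z=(Z^i)\in(\mathbb S^n)^N$, define

$$\begin{gathered}H=\operatorname{vec}(B^{i\top}Z^i),\qquad \Phi=D+HB,\qquad L=-\Phi^{-1}HA,\\ A_c=A+BL,\qquad E^i=R^iL+B^\top Z^iA_c.\end{gathered}\tag{4}$$

The coupled Riccati equations [1], [12] are

$$Z^i=Q^i+L^\top R^iL+A_c^\top Z^iA_c,\qquad i\in[N].\tag{5}$$

The reference enters through

$$\Gamma=\Phi+\operatorname{vec}\big(B^{i\top}(I-A_c^\top)^{-1}E^{i\top}\big),\qquad F=\Gamma^{-1}\operatorname{vec}\big(B^{i\top}(I-A_c^\top)^{-1}Q^i\big).\tag{6}$$

**Definition 1.** A *regular equilibrium* is a solution of (5) for which $\Phi$ and $\Gamma$ are invertible, $A_c$ is Schur, and $R^{ii}+B^{i\top}Z^iB^i\succ0$ for all $i$. It is *limiting* if iterating the right side of (5) from $\mathbf Z=\mathbf Q$ converges to it.

The equilibrium in [1] is selected by this iteration. The next statement is standard (cf. [1, Sec. III]).

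**Proposition 1.** At a regular equilibrium, the strategies $u_t=L\,\mathbb E[x_t|\mathcal I_t]+F\tilde x$ form a Nash equilibrium for $\chi=1$, under every mechanism, against deviations with bounded second moments.

*Proof:* See App. A.

The steady-state Kalman prediction and filtering error covariances, $\Sigma$ and $P$, satisfy

$$\Sigma=APA^\top+\Sigma_w,\qquad P=\Sigma-\Sigma(\Sigma+\Sigma_v)^{-1}\Sigma.\tag{7}$$

### B. Four Standard Facts

**(F1)** Let a smooth map and a starting point depend smoothly on a parameter. Suppose that, at one parameter value, the iterates converge to a fixed point with Schur Jacobian. Then they converge for all nearby values, to a smoothly varying fixed point. Indeed, in a suitable norm the nearby maps contract a common ball, which the iterates enter after a fixed number of steps. Smoothness follows from the implicit function theorem.

**(F2)** For fixed $Y$ and generic $Z\in\mathbb S^n$, the rank of $B^\top ZY$ is $d=\min(\operatorname{rank}B,\operatorname{rank}Y)$. One example suffices to prove this. Take $Z=TT^\top$, with $T\in\mathbb R^{n\times d}$ chosen so that $T^\top B$ and $T^\top Y$ both have rank $d$.

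**(F3)** A rational map between real vector spaces of equal dimension sends a proper algebraic subset, where it is defined, into a proper algebraic subset. This holds because semialgebraic maps do not raise dimension, and a semialgebraic set has the dimension of its Zariski closure [13, Sec. 2.8].

**(F4)** If $\Sigma_v\succ0$ and $\Sigma\preceq sI$, then $P^{-1}=\Sigma^{-1}+\Sigma_v^{-1}$ gives

$$\min(1,\mu)\,\Omega\preceq P\preceq\max(1,s)\,\Omega,\qquad \Omega:=(I+\Sigma_v^{-1})^{-1}.$$

The matrix $\Omega$ is block diagonal. If $A$ is Schur, one $s$ works for all mechanisms, since $\Sigma\preceq A\Sigma A^\top+\Sigma_w$.

## IV. Cost of Privacy

### A. An Exact Expression

Fix a regular equilibrium. Let $J^i$ be the cost (3) without privacy noise, and let $\Delta J^i=\tilde J^i-J^i$ be Agent $i$'s *cost of privacy*. Set $G=(I-A_c)^{-1}BF$ and $U=LG+F$, and define

$$\begin{aligned}\Theta^i&=Q^i+A^\top Z^iA-Z^i=A^\top Z^iA-A_c^\top Z^iA_c-L^\top R^iL,\\ \Psi^i&=(G-\chi I)^\top Q^i(G-\chi I)+U^\top R^iU.\end{aligned}\tag{8}$$

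We write $\theta^i(x)=x^\top\Theta^ix$.

**Theorem 1.** At every regular equilibrium and for every mechanism,

$$\Delta J^i=\operatorname{tr}(\Theta^iP)+\operatorname{tr}(\Psi^i\Sigma_{\bar w}).\tag{9}$$

*Proof:* See App. B.

The first term agrees with [1, Thm. 1]. In the second, [1] has $Q^i+F^\top R^iF$ in place of $\Psi^i$, because its derivation holds the state fixed while the reference is perturbed. The two can differ. For $A=0$ and $B=Q^i=R^i=I_2$, we have $F=G=U=\frac12I$, so $\Psi^i=\frac12I$, whereas $Q^i+F^\top R^iF=\frac54I$. The effect described in [1, Thm. 2] survives in the following form.

**Corollary 1.** Let $A$ be Schur, and replace $B$ by $\beta B$. For small $\beta>0$ there is a limiting equilibrium. As $\beta\to0$, its cost of privacy satisfies $\Delta J^i\to\chi\operatorname{tr}(Q^i\Sigma_{\bar w})$, uniformly in $\Sigma_v$.

*Proof:* See App. B.

Thus $\operatorname{tr}(Q^i\Sigma_{\bar w})<0$ gives a negative cost under weak actuation when $\chi=1$, but this limiting gain disappears when $\chi=0$. In convex games $\Psi^i\succeq0$, so any gain must come from output noise.

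### B. When Is the Cost of Privacy Negative for Every Agent?

Our main theorem shows that the answer is governed by the condition

$$\operatorname{rank}A_{[k]}>\operatorname{rank}B\quad\text{for some }k\in[N].\tag{10}$$

For invertible $A$, it says that some agent's state dimension exceeds the number of independent input directions in the system.

**Theorem 2.** Suppose Assumption 1 holds.

(a) Let $k$ satisfy (10), and fix any $\mathbf R$. For generic $\mathbf Q$ and every regular equilibrium of the game, there is a unit vector $\xi$, supported on Agent $k$'s state, with $\theta^i(\xi)<0$ for all $i$. The level-$\sigma$ mechanism

$$\Sigma_v=\sigma^2I+\mu\,\xi\xi^\top,\qquad\Sigma_{\bar w}=\sigma^2I\tag{11}$$

gives $\Delta J^i<0$ for **every** $i\in[N]$ whenever

$$0<\sigma^2<\min_i\frac{\mu\,|\theta^i(\xi)|}{2n\,(4\|\Theta^i\|+\|\Psi^i\|)}.\tag{12}$$

(b) If (10) fails, there is a nonempty open set of strictly convex games $(\mathbf Q,\mathbf R)$, each having a limiting equilibrium at which $\Delta J^i\ge0$ for every agent and every mechanism. The inequalities are strict if $A\ne0$ and $\Sigma_v\succ0$.

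In (11), every agent applies the usual Gaussian mechanism, and Agent $k$ adds one more scalar noise signal. The matrices $\Theta^i,\Psi^i$ do not depend on $\Sigma_w$, so (12) covers any prescribed privacy level once the process noise is large enough. By Lemma 4 below, regular equilibria exist near every team. Part (a) therefore includes strictly convex games with arbitrarily well aligned objectives.

We prove Thm. 2 through four lemmas. The first reduces part (a) to finding $\xi$.

**Lemma 1.** For any unit vector $\xi$ with $\theta^i(\xi)\le0$, the covariances (11) give

$$\Delta J^i\le\tfrac{\mu}{2}\theta^i(\xi)+n\sigma^2\big(4\|\Theta^i\|+\|\Psi^i\|\big).$$

*Proof:* See App. C.

We look for $\xi$ near a state at which the agents' feedback has no net effect on the dynamics. Assume (10), let $r=\operatorname{rank}B$, and let the columns of $B_\circ\in\mathbb R^{n\times r}$ span $\operatorname{range}B$. Fix $V\in\mathbb R^{n\times(r+1)}$ with columns supported on Agent $k$'s state and with $AV$ injective. Define

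$$K(\mathbf Z)=BD^{-1}H,\qquad M(\mathbf Z)=B_\circ^\top K(\mathbf Z)AV\in\mathbb R^{r\times(r+1)}.$$

Let $\nu(\mathbf Z)$ be the vector of signed maximal minors of $M(\mathbf Z)$. Then $M\nu=0$, and $\nu\ne0$ exactly when $\operatorname{rank}M=r$. Set

$$x(\mathbf Z)=V\nu(\mathbf Z),\qquad g^i(\mathbf Z)=B^\top Z^iA\,x(\mathbf Z).$$

These maps are polynomial in $\mathbf Z$. We write $g^i_j$ for the block of $g^i$ that corresponds to $u^j$.

Let $I_0$ be the set of agents $i$ such that $u^i=0$ for all $u\in\ker B$, and let $I_1=[N]\setminus I_0$. For a tuple $\mathbf g=(g^1,\dots,g^N)$, define

$$\pi(\mathbf g)=\det\big[g^{i\top}g^j\big]_{i,j\in I_0}\ \prod_{i\in I_1}\|g^i_i\|^2,\tag{13}$$

where empty factors equal one. This polynomial is homogeneous of degree $2N$.

**Lemma 2.** If a regular equilibrium satisfies $\pi(\mathbf g(\mathbf Z))\ne0$, then some $\xi\in\operatorname{range}V$ has $\theta^i(\xi)<0$ for all $i$.

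*Proof:* See App. D.

The next lemma shows that this hypothesis is generic in $\mathbf Z$.

**Lemma 3.** Let $Z_0\in\mathbb S^n$ satisfy $\operatorname{rank}(B^\top Z_0AV)=r$, and put $\mathbf Z_0=(Z_0,\dots,Z_0)$. Then $\operatorname{rank}M(\mathbf Z_0)=r$ and $\mathbf g(\mathbf Z_0)=0$. For generic $\dot{\mathbf Z}$, the derivative $\dot{\mathbf g}$ of $\mathbf g$ at $\mathbf Z_0$ in direction $\dot{\mathbf Z}$ satisfies $\pi(\dot{\mathbf g})\neq0$. In particular, $\pi\circ\mathbf g$ is not the zero polynomial.

*Proof:* See App. E.

The last lemma, which does not assume (10), treats all mechanisms uniformly near a team.

**Lemma 4.** Fix a team $(Q,R)$ with stabilizing Riccati solution $Z_0$ and gain $L_0$, and put $A_0=A+BL_0$. Every game within a sufficiently small distance $\eta$ of the team has a limiting equilibrium, which depends smoothly on the game. With $\mathbf R$ fixed, its derivative at the team solves $\dot Z^i=\dot Q^i+A_0^\top\dot Z^iA_0$. For every mechanism, with $\ell:=\operatorname{tr}(L_0PL_0^\top)$,

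$$\Delta J^i\ge c\,\ell-C\eta^2\operatorname{tr}(APA^\top),\qquad\operatorname{tr}P\le C(1+\ell).\tag{14}$$

*Proof:* See App. F.

**Proof of Thm. 2.** (a) By (F2), a matrix $Z_0$ as in Lemma 3 exists, so $\{\pi\circ\mathbf g=0\}$ is a proper algebraic set. Equation (5) expresses $\mathbf Q$ as a rational function of $\mathbf Z$. By (F3), for generic $\mathbf Q$ no solution of (5) lies in that set. Lemma 2 gives $\xi$, which we normalize, and Lemma 1 gives (12).

(b) Fix a block-diagonal $R\succ0$. Apply (F2) with $Y=A_{[k]}$, and (F3) to the team's map $Z_0\mapsto Q$. Since (10) fails, we can choose $Q\succ0$ so that $\ker(B^\top Z_0A_{[k]})=\ker A_{[k]}$ for all $k$. Then $\|Ax\|\le C\|L_0x\|$ whenever $x$ is supported on one agent's state. Consequently,

$$\operatorname{tr}(A\Omega A^\top)\le C\operatorname{tr}(L_0\Omega L_0^\top)\quad\text{for all block-diagonal }\Omega\succeq0.\tag{15}$$

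We claim that $\operatorname{tr}(APA^\top)\le C\ell$ for every mechanism. This is trivial if $\Sigma_v=0$, and follows from (14) if $\ell\ge1$. Otherwise, (14) and (7) bound $\Sigma$ by a constant, and the claim follows from (F4) and (15).

For small $\eta$, (14) now gives $\Delta J^i\ge c\operatorname{tr}(APA^\top)\ge0$. The right side is positive if $A\ne0$ and $\Sigma_v\succ0$. ∎

The proof works for any partition of the state into noise blocks. In particular, suppose the agents may correlate their noise through a random scalar unseen by the cloud. There is then a single block, and (10) weakens to $\operatorname{rank}A>\operatorname{rank}B$. This covers every underactuated system with invertible $A$.

### C. How Much Misalignment Is Needed?

Some upper bound on $\sigma$ in Thm. 2(a) is unavoidable. Near a team, we can determine its order.

**Theorem 3.** Suppose Assumption 1 and (10) hold. Fix a block-diagonal $R\succ0$, then a generic $Q\succ0$, and then a generic $\dot{\mathbf Q}$. For small $\eta>0$, consider the limiting equilibrium of the strictly convex game $Q^i=Q+\eta\dot Q^i$, $R^i=R$. There are $c,C>0$ such that, for all small $\eta$ and all $\sigma\in(0,1]$:

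(a) every mechanism of level $\sigma$ has $\Delta J^i\ge c\sigma^2-C\eta^2$ for all $i$;

(b) some mechanism of level $\sigma$ has $\Delta J^i\le C\sigma^2-c\eta^2$ for all $i$.

*Proof:* See App. G.

Hence the largest level at which all agents can gain is of order $\eta$, and the largest common gain is of order $\eta^2$.

### D. Negative Costs at Every Privacy Level

We next fix the system and ask whether a single game can reward all agents, however much isotropic output noise each one adds. Condition (10) is not needed here.

**Theorem 4.** Under Assumption 1, the following are equivalent.

(i) Some strictly convex game has a regular equilibrium at which $\Delta J^i<0$ for all $i$, under every mechanism with $\Sigma_{\bar w}=0$ and $\Sigma_v=\operatorname{diag}(\sigma_1^2I,\dots,\sigma_N^2I)\succ0$.

(ii) The matrix $A$ is nonzero and Schur.

Under (ii), one may take any generic positive definite $\mathbf Q$, with $R^{ii}=\tau^{-2}I$ and $R^{ij}=\tau^{-3}I$ for $j\ne i$, where $\tau>0$ is sufficiently small. The equilibrium can then be taken to be limiting.

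*Proof:* See App. H.

This construction makes each agent averse to the others' effort. Our final theorem bounds the gain in all convex games. It also shows that the bound is approached with identical effort weights and nearly identical state weights.

**Theorem 5.** Given a mechanism, let $\lambda\ge0$ be the least number with $P-APA^\top\preceq\lambda\Sigma_w$. Then $\lambda<1$, and the following hold.

(a) Every regular equilibrium of a convex game satisfies $\Delta J^i\ge-\lambda J^i$ for all $i$.

(b) Fix $N\ge2$, $0<|a|<1$, $0<\eta<1$ and $\rho>0$. Take $n=N$, $A=aI$, $B^i=e_1$, $\Sigma_w=I$, $\bar x=0$, and

$$Q^i=I+\eta_i(e_1e_2^\top+e_2e_1^\top),\qquad R^i=\rho I,$$

where $e_j$ is the $j$-th coordinate vector and $(\eta_1,\dots,\eta_N)=(\eta,-\eta,0,\dots,0)$. This strictly convex game has a limiting equilibrium. For $\Sigma_{\bar w}=0$ and every $\Sigma_v=\sigma^2I\succ0$,

$$\Delta J^i=-\lambda\Big(J^i-\frac{N}{1-a^2}\Big),\qquad J^i\ge\frac{2a^2\eta^2}{\rho}.\tag{16}$$

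Thus $\Delta J^i/J^i\to-\lambda$ for all agents as $\rho\to0$. Moreover, $\lambda\to1$ as $\sigma\to\infty$.

*Proof:* See App. I.

## V. Numerical Examples

The values below are evaluations of closed-form expressions.

We first revisit the game $\mathcal G_1$ of [1, Sec. V]. Each of Agent 1's two coordinates is a decoupled problem with dynamics $x^+=0.5x+0.01u+w$, state weight $-1$, effort weight $1$ and unit reference noise. The steady state minimizes $u^2-(x-\tilde x)^2$ subject to $x=0.02u$. Hence $G=-1/2499$ and $U=-50/2499$ on these coordinates.

For $\chi=1$, Thm. 1 gives $\Delta J^1=-5000/2499\approx-2.00$, in line with the simulated value $-1.99$ in [1]. For $\chi=0$, it gives $\Delta J^1=2/2499>0$. Relative to its true reference, the agent is slightly worse off.

Now take the game in Thm. 5(b) with $N=2$, $a=\frac12$, $\eta=0.1$ and $\rho=10^{-4}$. Here $P=pI$, where $p^2+(4+3\sigma^2)p=4\sigma^2$, and $\lambda=3p/4$. Each agent's true cost is as follows.

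| Output noise $\sigma$ | 0 | 1 | 3 | 10 |
|---|---|---|---|---|
| Cost $\tilde J^i$ | 69.0 | 42.6 | 13.2 | 3.8 |
| Fraction saved | 0 | 0.38 | 0.81 | 0.94 |
| Upper bound $\lambda$ | 0 | 0.40 | 0.84 | 0.98 |

Without privacy, the agents push the first coordinate in opposite directions, with efforts proportional to the second coordinate. Noise hides that coordinate and reduces the wasted effort.

## VI. Conclusion and Future Work

Under the sharp rank condition (10), for generic state costs, every regular equilibrium admits a Gaussian mechanism that benefits all agents. The gain is compatible with strictly convex objectives and holds relative to the true references. The privacy level it supports depends on the game, and near a generic team it scales with the misalignment. We have not shown that agents would choose these mechanisms unilaterally. That question, and the extension to output maps that are not injective, remain open here.

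## Appendix

### A. Proof of Prop. 1

Put $f=F\tilde x$, $\zeta^i=(I-A_c^\top)^{-1}(E^{i\top}f-Q^i\tilde x)$ and $\mathcal V^i(x)=x^\top Z^ix+2\zeta^{i\top}x$. By (6), $\Phi f+\operatorname{vec}(B^{i\top}\zeta^i)=0$. Consider

$$(x-\tilde x)^\top Q^i(x-\tilde x)+u^\top R^iu+\mathcal V^i(Ax+Bu).$$

This expression is strictly convex in $u^i$, and its gradient in $u^i$ vanishes at $u=Lx+f$. By (5) and the definition of $\zeta^i$, its value there is $\mathcal V^i(x)$ plus a term independent of $x$.

The estimate $\hat x_t=\mathbb E[x_t|\mathcal I_t]$ follows (1), with $w_t$ replaced by a conditionally centered innovation. The innovation and estimation error covariances do not depend on the strategies. Evaluate the expression above at $\hat x_t$, take expectations and average over time. The $\mathcal V^i$ terms telescope, so no unilateral deviation with bounded second moments lowers (3). ∎

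### B. Proofs of Thm. 1 and Cor. 1

Given $\bar w$, the means of $x_t$ and $u_t$ converge to $G\tilde x$ and $U\tilde x$. The conditional covariance of $\hat x_t$ converges to the solution of $\hat X=A_c\hat XA_c^\top+\Sigma-P$. By orthogonality of the estimation error, (5) and (7), the fluctuations contribute

$$\begin{aligned}\operatorname{tr}(Q^iP)+\operatorname{tr}\big((Q^i+L^\top R^iL)\hat X\big)&=\operatorname{tr}(Q^iP)+\operatorname{tr}\big(Z^i(\Sigma-P)\big)\\&=\operatorname{tr}(Z^i\Sigma_w)+\operatorname{tr}(\Theta^iP)\end{aligned}\tag{17}$$

to (3). The limiting mean tracking error is $(G-I)\bar x+(G-\chi I)\bar w$, and the limiting mean control is $U\bar x+U\bar w$. Since $\bar w$ is centered, the means contribute their non-private value plus $\operatorname{tr}(\Psi^i\Sigma_{\bar w})$. Without privacy noise $P=0$, and (9) follows.

For Cor. 1, the Riccati map at $\beta=0$ is $Z^i\mapsto Q^i+A^\top Z^iA$, and $\Phi=\Gamma=D$. So (F1) and continuity give a limiting equilibrium for small $\beta$. As $\beta\to0$, the matrices $L,F,G,U,\Theta^i$ tend to zero, and $\Psi^i\to\chi Q^i$. Finally, $P$ is uniformly bounded by (F4). ∎

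### C. Proof of Lemma 1

Let $\Sigma,P$ solve (7) for (11), and put $T=\Sigma+\mu\xi\xi^\top\succeq\mu I$. The Sherman–Morrison formula gives

$$\Sigma-\Sigma T^{-1}\Sigma=s\,\xi\xi^\top,\qquad s=\frac{\mu}{1+\mu\,\xi^\top\Sigma^{-1}\xi}\ge\frac\mu2.$$

We also have $0\preceq T^{-1}-(T+\sigma^2I)^{-1}\preceq\sigma^2T^{-2}$ and $\|T^{-1}\Sigma\|=\|I-\mu T^{-1}\xi\xi^\top\|\le2$. Therefore

$$0\preceq P-s\,\xi\xi^\top\preceq\sigma^2\Sigma T^{-2}\Sigma\preceq4\sigma^2I.$$

Substitution into (9) proves the lemma. ∎

### D. Proof of Lemma 2

Write $x=x(\mathbf Z)$ and $u=-D^{-1}HAx$, so that

$$u^i=-(R^{ii})^{-1}g^i_i.\tag{18}$$

The vector $KAx$ lies in $\operatorname{range}B$, and is orthogonal to that space because $M\nu=0$. Hence $Bu=-KAx=0$. It follows that $\Phi u=Du=-HAx$, so $Lx=u$ and $A_cx=Ax$.

By (8), $\Theta^ix=-L^\top(g^i+R^iu)$. Also $u^\top g^i=(Bu)^\top Z^iAx=0$. Thus, at any regular equilibrium and for all $h$,

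$$\theta^i(x+h)=-u^\top R^iu-2(Lh)^\top(g^i+R^iu)+\theta^i(h).\tag{19}$$

*Claim.* Suppose $\operatorname{rank}M(\mathbf Z)=r$. Let $\mathbf g$ be any tuple of vectors in $\operatorname{range}B^\top$ with $\pi(\mathbf g)\ne0$, and define $u$ by (18). Then some $h\in\operatorname{range}V$ makes the right side of (19) negative for all $i$.

To prove the claim, multiply $\Phi L=-HA$ by $BD^{-1}$ to get $(I+K)BL=-KA$. Since $KAV$ has rank $r$, we obtain $\operatorname{range}(BLV)=\operatorname{range}B$. Hence $(LV)^\top$ is injective on $\operatorname{range}B^\top$. The vectors $g^i$, $i\in I_0$, are linearly independent by (13). So there is $h_0\in\operatorname{range}V$ with $(Lh_0)^\top g^i=1$ for all $i\in I_0$.

Take $h=th_0$ with $t>0$ small, and fix $i$.

- If $u^\top R^iu>0$, the right side of (19) is negative by continuity.
- Otherwise $R^iu=0$, since $R^i\succeq0$. Then $g^i_i=0$, so (13) forces $i\in I_0$. The right side of (19) equals $-2t+t^2\theta^i(h_0)<0$.

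This proves the claim. Under the lemma's hypothesis, $\mathbf g(\mathbf Z)\ne0$, so $\nu(\mathbf Z)\neq0$ and $\operatorname{rank}M(\mathbf Z)=r$. The claim applies, and we take $\xi=x+h$. ∎

### E. Proof of Lemma 3

The matrix $S=BD^{-1}B^\top$ has the same range as $B$ and the same kernel as $B^\top$. Since $M(\mathbf Z_0)=B_\circ^\top SZ_0AV$, its kernel equals that of $B^\top Z_0AV$. This gives $\operatorname{rank}M(\mathbf Z_0)=r$, $\mathbf g(\mathbf Z_0)=0$, and $q:=Ax(\mathbf Z_0)\ne0$.

Since $\pi(\dot{\mathbf g})$ is polynomial in $\dot{\mathbf Z}$, it suffices to find one direction where it is nonzero. A real vector space is not a finite union of proper subspaces, so some $u_*\in\ker B$ has $u_*^i\ne0$ for all $i\in I_1$. We construct vectors $p^i$ with

$$B^{i\top}p^i=R^{ii}u^i_*\ \ \text{for all }i,\qquad\pi(B^\top p^1,\dots,B^\top p^N)\ne0.\tag{20}$$

For $i\in I_1$, take any solution of the first equation. One exists because $B^i$ has full column rank.

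If $I_0\ne\emptyset$, note that $\operatorname{range}B^\top=(\ker B)^\perp$ contains every vector supported on the blocks in $I_0$. Form a list with one nonzero vector supported on block $i$ for each $i\in I_0$. If $I_1\neq\emptyset$, append a nonzero vector of $\operatorname{range}B^\top$ supported on the blocks in $I_1$. To obtain one, take $j\in I_1$ and $p$ with $B^{j\top}p\ne0$, and set the $I_0$ blocks of $B^\top p$ to zero.

The list has at least two entries because $N\ge2$, and their supports are disjoint. For $i\in I_0$, choose $p^i$ so that $B^\top p^i$ is the entry cyclically following Agent $i$'s own. These vectors are independent, and $B^{i\top}p^i=0=R^{ii}u_*^i$. Thus (20) holds.

Now define the symmetric matrices

$$\dot Z^i=\frac{p^iq^\top+qp^{i\top}}{\|q\|^2}-\frac{(q^\top p^i)\,qq^\top}{\|q\|^4},$$

which satisfy $\dot Z^iq=p^i$. Along $\mathbf Z_t=\mathbf Z_0+t\dot{\mathbf Z}$, we have $K(\mathbf Z_t)q=tBu_*=0$. For small $t$, the matrix $M(\mathbf Z_t)$ still has rank $r$, so its kernel is unchanged. Hence $x(\mathbf Z_t)=(1+O(t))\,x(\mathbf Z_0)$ with a scalar factor, and $\dot g^i=B^\top p^i$. By (20), $\pi(\dot{\mathbf g})\ne0$.

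Finally, $\pi(\mathbf g(\mathbf Z_t))=t^{2N}\pi(\dot{\mathbf g})+O(t^{2N+1})$, which is not identically zero. ∎

### F. Proof of Lemma 4

For the team, iterating (5) is the ordinary Riccati recursion. It converges to $Z_0$ because $(A,B)$ is stabilizable and $Q,R\succ0$. With $\mathbf R$ fixed, the differential of the right side of (5) is

$$dQ^i+A_c^\top\,dZ^i\,A_c+dL^\top E^i+E^{i\top}dL.$$

At the team, $E^i=\Phi L+HA=0$. So the Jacobian in $\mathbf Z$ is Schur, and $\Gamma=\Phi\succ0$. Fact (F1) gives a smooth family of limiting equilibria, with the stated derivative.

Put $\Lambda=-\Phi^{-1}H$. Then $L=\Lambda A$ and $E^i=[R^i\Lambda+B^\top Z^i(I+B\Lambda)]A$, and the bracket vanishes at the team. Therefore

$$\|E^ix\|+\|(L-L_0)x\|\le C\eta\|Ax\|\quad\text{for all }x.$$

Substituting $A=A_c-BL$ into (8) gives

$$\Theta^i=L^\top(R^i+B^\top Z^iB)L-L^\top E^i-E^{i\top}L.$$

Near the team, $R^i+B^\top Z^iB\succeq cI$. Young's inequality then yields

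$$\theta^i(x)\ge c\|Lx\|^2-C\eta^2\|Ax\|^2\ge c\|L_0x\|^2-C\eta^2\|Ax\|^2,$$

with new constants in the last step. Since $\Psi^i\succeq0$, (9) gives the first inequality in (14).

For the second, choose $\gamma>0$ such that $\sqrt{1+\gamma}\,A_0$ is Schur. From $P\preceq APA^\top+\Sigma_w$ and $A=A_0-BL_0$,

$$P\preceq(1+\gamma)A_0PA_0^\top+(1+\gamma^{-1})BL_0PL_0^\top B^\top+\Sigma_w.$$

Iterating in the first term and taking traces gives $\operatorname{tr}P\le C(1+\ell)$. ∎

### G. Proof of Thm. 3

By (F2) and (F3), for generic $Q\succ0$ the team solution satisfies $\operatorname{rank}(B^\top Z_0AV)=r$. In particular, $L_0\ne0$.

(a) A mechanism of level $\sigma\le1$ has $P\succeq(\mu^{-1}+\sigma^{-2})^{-1}I$, so $\ell\ge c\sigma^2$. By (14), $\Delta J^i\ge(c-C\eta^2)\ell-C\eta^2$, which proves (a) for small $\eta$.

(b) The map $\dot{\mathbf Q}\mapsto\dot{\mathbf Z}$ in Lemma 4 is a linear bijection. By Lemma 3, for generic $\dot{\mathbf Q}$ the equilibrium $\mathbf Z(\eta)$ satisfies

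$$\mathbf g(\mathbf Z(\eta))=\eta\dot{\mathbf g}+O(\eta^2),\qquad\pi(\dot{\mathbf g})\ne0.$$

Each $\dot g^i$ lies in $\operatorname{range}B^\top$. Define $\dot u$ from $\dot{\mathbf g}$ by (18), and let $\theta_\eta^i$ denote $\theta^i$ at parameter $\eta$. The claim in App. D, applied at the team to $\dot{\mathbf g}$, gives a fixed $h\in\operatorname{range}V$ with

$$d_i:=-\dot u^\top R\dot u-2(L_0h)^\top(\dot g^i+R\dot u)+\theta_0^i(h)<0\quad\text{for all }i.$$

By (19), $\theta^i_\eta\big(x(\mathbf Z(\eta))+\eta h\big)=d_i\eta^2+O(\eta^3)$. The argument tends to $x(\mathbf Z_0)\ne0$, so its normalization $\xi$ satisfies $\theta_\eta^i(\xi)\le-c\eta^2$. The matrices $\Theta^i,\Psi^i$ stay bounded, and Lemma 1 proves (b). ∎

### H. Proof of Thm. 4

*(i) implies (ii).* If $A=0$, then $\Theta^i=0$, contradicting (i). In a convex game, (5) and stability of $A_c$ give $Z^i\succeq0$. By (17), a negative cost then forces $\operatorname{tr}(Q^iP)<\operatorname{tr}(Z^i\Sigma_w)$.

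Take $\Sigma_v=\sigma^2I$ and let $\sigma\to\infty$. Since $Q^i\succ0$, both $P$ and $\Sigma$ stay bounded, and (7) gives $\Sigma-P\to0$. A limit point satisfies $P=APA^\top+\Sigma_w$ with $P\succeq0$ and $\Sigma_w\succ0$. By Lyapunov's theorem, $A$ is Schur.

*(ii) implies (i).* With the stated effort weights, $L=-\tau^2\hat HA$, where $\hat H=(I+\tau^2HB)^{-1}H$. Writing $\hat H^j$ for its block rows, we have

$$L^\top R^iL=A^\top\Big(\tau\sum_{j\ne i}\hat H^{j\top}\hat H^j+\tau^2\hat H^{i\top}\hat H^i\Big)A,\qquad A_c=(I-\tau^2B\hat H)A.$$

The Riccati map therefore extends smoothly to $\tau=0$, where it is $Z^i\mapsto Q^i+A^\top Z^iA$. Let $(Z_*^i)$ be its fixed point there. By (F1), for small $\tau$ the iterates converge to $Z^i=Z_*^i+O(\tau)$.

This solution is regular. Indeed, $A_c\to A$ and $E^i=O(\tau^{-1})$, so $\tau^2\Phi$, $\tau^2\Gamma$ and $\tau^2(R^{ii}+B^{i\top}Z^iB^i)$ all tend to identity matrices. By (8),

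$$\Theta^i=-\tau A^\top\Big(\sum_{j\ne i}Z_*^jB^jB^{j\top}Z_*^j+O(\tau)\Big)A.$$

The map $Q^j\mapsto Z_*^j$ is a linear bijection. By (F2), applied with $B^j$ in place of $B$, a generic $\mathbf Q$ gives $B^{j\top}Z_*^jA_{[k]}\ne0$ for all $j$ and all $k$ with $A_{[k]}\ne0$.

For the mechanisms in (i), (F4) gives $c\,\Omega\preceq P\preceq C\Omega$, where $\Omega=\operatorname{diag}(\omega_kI)$ and $\omega_k=\sigma_k^2/(1+\sigma_k^2)$. Since $N\ge2$,

$$\Delta J^i\le-\tau(c-C\tau)\sum_k\omega_k\operatorname{tr}\big(A_{[k]}^\top A_{[k]}\big).$$

As $A\neq0$, this is negative for all sufficiently small $\tau$, simultaneously for all $\sigma_1,\dots,\sigma_N>0$. ∎

### I. Proof of Thm. 5

By (7), $\Sigma_w-(P-APA^\top)=\Sigma-P\succ0$, so $\lambda<1$.

(a) In a convex game, $Q^i,Z^i,\Psi^i\succeq0$, and App. B gives $J^i\ge\operatorname{tr}(Z^i\Sigma_w)$. By (8) and (9),

$$\Delta J^i\ge-\operatorname{tr}\big(Z^i(P-APA^\top)\big)\ge-\lambda\operatorname{tr}(Z^i\Sigma_w)\ge-\lambda J^i.$$

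(b) Let $x_j$ denote the $j$-th coordinate of $x$. We show by induction that the Riccati iterates have the form

$$x^\top Z^ix=z\,(x_1^2+2\eta_ix_1x_2)+h\,x_2^2+d\sum_{j\ge3}x_j^2,\qquad z\ge1,$$

starting from $z=h=d=1$. For this form, $\Phi=\rho I+z\mathbf 1\mathbf 1^\top$ is invertible. With $x_1^+=ax_1+\sum_ju^j$, the equation $u=Lx$ reads

$$\rho u^i+z\,(x_1^++\eta_iax_2)=0,\qquad i\in[N].$$

Summing over $i$ gives $x_1^+=\alpha x_1$, where $\alpha=a\rho/(\rho+Nz)$. Hence $u^i=-z(\alpha x_1+\eta_iax_2)/\rho$, and

$$\rho\|u\|^2=\frac{z^2}{\rho}\big(N\alpha^2x_1^2+2a^2\eta^2x_2^2\big).$$

Substituting into (5) preserves the form, with updates

$$z\mapsto1+\frac{a^2\rho z}{\rho+Nz},\qquad h\mapsto1+a^2h+\frac{2a^2\eta^2z^2}{\rho},\qquad d\mapsto1+a^2d.$$

The first map is a contraction of $[1,\infty)$, so all three sequences converge. The limit satisfies $h=(1+2a^2\eta^2z^2/\rho)/(1-a^2)$.

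At the limit, $A_c=\operatorname{diag}(\alpha,a,\dots,a)$ is Schur, and $R^{ii}+B^{i\top}Z^iB^i=\rho+z>0$. Also $E^ie_1=-z\alpha\mathbf 1+z\alpha\mathbf 1=0$, so $\Gamma=\Phi$. The equilibrium is therefore regular and limiting, with $J^i=\operatorname{tr}Z^i\ge h\ge2a^2\eta^2/\rho$.

For isotropic noise, $P=pI$ and $\lambda=(1-a^2)p$. Thus

$$\Delta J^i=p\operatorname{tr}\Theta^i=p\,\big(N-(1-a^2)J^i\big),$$

which is (16). Finally, $(1-\lambda)I=\Sigma-P$, and this tends to zero as $\sigma\to\infty$ by (7) and (F4). ∎
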